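# RECURSIVE VARIANCE FUNCTION ESTIMATION WITH HEAVY TAILS: MINIMAX RATES AND THE ROLE OF THE DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\mathrm{Var}(Y|X=x)$ at a point of $\mathbb R^d$ from an i.i.d. sample. The mean and the variance have known Hölder smoothness $\beta$ and $\gamma$, and the design density is bounded above and below. The error law may depend on $X$, and only its moment of a known order $p\in(2,4]$ is assumed bounded. For a $\gamma$-smooth design density we find the minimax rate up to constants. We do the same for a density with no smoothness, except in one regime with $\beta>1$ and $d>4$, where we find the exponent. For $p<4$ the two rates differ when the mean is sufficiently rough, already for $d=1$. For $p<4$, $\beta\le1$ and a mean rough enough to determine the first rate, we find the exact smoothness of the density needed to retain its exponent. All upper bounds are attained by recursive estimators, with growing memory, which also converge almost surely.

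AMS Classification: 62G08, 62C20, 62L20

Key words: variance function, recursive estimation, heavy tails, random design, minimax rate.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Put $f(z)=E(Y|X=z)$ and $\sigma^2(z)=\mathrm{Var}(Y|X=z)$. We estimate $\sigma^2$ at a fixed point. After a change of coordinates this point is $0$, and all assumptions concern $I=[-1/2,1/2]^d$.

For $t>0$ write $\underline t=\lceil t\rceil-1$. The Hölder norm $\|\cdot\|_t$ on $I$ is the maximum of the suprema of the derivatives of order at most $\underline t$ and the $(t-\underline t)$-Hölder constants of those of order $\underline t$. Distances are taken in the maximum norm.

Fix $\beta,\gamma>0$, $2<p\le4$ and $L>1$. Let $\mathcal P_0$ be the class of laws for which $X$ has a density $g$ on $I$ and, for $z\in I$,

$$L^{-1}\le g(z)\le L,\quad \|f\|_\beta\le L,\quad \|\sigma^2\|_\gamma\le L,\quad E(|Y-f(X)|^p\,|X=z)\le L\sigma^p(z). \tag{1.1}$$

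For $s>0$ let $\mathcal P_s$ be the subclass with $\|g\|_s\le L$. The minimax risk, over all estimators based on $n$ observations, is

$$\mathcal R_n(s)=\inf_{\tilde\sigma^2_n}\sup_{\mathcal P_s}E(\tilde\sigma_n^2-\sigma^2(0))^2 .$$

Set

$$\kappa=\frac p{p-2},\qquad K=\kappa+\frac d\gamma,\qquad K_0=2+\frac d\gamma,\qquad \alpha=\min(\beta,1),$$

$$\bar\rho=\min\Big\{\frac1K,\ \frac2{K_0+d/(2\beta)}\Big\},\qquad \rho_0=\min\Big\{\frac1K,\ \frac{\alpha+\beta}{\alpha K+d/2}\Big\}. \tag{1.2}$$

Our estimators are zero for $n\le4$ and then follow the recursion

$$\hat\sigma_n^2=\hat\sigma_{n-1}^2+\frac1n\big(\Psi_N(X_n,Y_n)-\hat\sigma_{n-1}^2\big),\qquad N<n\le2N,\quad N=4,8,16,\dots \tag{1.3}$$

The function $\Psi_N$ is accumulated from two pilot samples, with indices in $\mathcal I_1=(N/2,3N/4]$ and $\mathcal I_2=(3N/4,N]$. We say that (1.3) *attains the rate $r_n$* on a class if, uniformly over that class,

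$$E\sup_{k\ge n}(\hat\sigma_k^2-\sigma^2(0))^2=O(r_n).$$

When $r_n\to0$, this implies both mean square and almost sure convergence.

For a target exponent $\rho$ put

$$\tau=N^{-\rho},\qquad h=\tau^{1/\gamma},\qquad W=[-h/2,h/2]^d. \tag{1.4}$$

For $0<u\le1$, let $[\xi]_u$ denote $\xi$ clipped to $[-u^{1-\kappa},u^{1-\kappa}]$.

Here is $\Psi_N$ for a smooth design. Take $\rho=\bar\rho$ and divide $W$ into cubes of side $\ell=h/\lceil h\tau^{-1/(2\beta)}\rceil$. Let $\Pi_0$ be the kernel of the orthogonal projection of $L^2(W)$ onto polynomials of degree at most $\underline\gamma$. Let $\Pi$ be that of the projection onto piecewise polynomials of degree at most $\underline\beta+\underline\gamma$ on these cubes. Both kernels vanish off $W\times W$. Let $\hat g(z)$ be $\frac4N\sum_{i\in\mathcal I_1}\Pi_0(z,X_i)$ clipped to $[L^{-1},L]$, and define

$$\hat f(z)=\frac4N\sum_{i\in\mathcal I_2}\frac{\Pi(z,X_i)Y_i}{\hat g(X_i)},\qquad \Psi_N(z,y)=\frac{\Pi_0(0,z)}{\hat g(z)}\big([y^2]_\tau-y\hat f(z)\big). \tag{1.5}$$

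The choices of $\Psi_N$ for less regular designs are given in Section 2.

**Theorem 1.** Let $d\ge1$, $\beta,\gamma>0$ and $2<p\le4$. The lower bounds below hold for all large $n$.

(i) The recursion (1.3), (1.5) attains the rate $n^{-2\bar\rho}$ on $\mathcal P_\gamma$. Conversely, $\mathcal R_n(s)\ge cn^{-2\bar\rho}$ for every $s\ge0$, even if $X$ is known to be uniform on $I$.

(ii) A recursion of the form (1.3) attains the rate $n^{-2\rho_0}$ on $\mathcal P_0$. If $\beta\le1$ or $2\beta K\ge d$, then

$$\mathcal R_n(0)\ge cn^{-2\rho_0}.$$

In the remaining case, which requires $d>4$, we have $\mathcal R_n(0)\ge c_\eta n^{-2\rho_0-\eta}$ for every $\eta>0$.

**Remarks:** Stadtmüller and Tsybakov (1992) assume $p=4$ and a design density of smoothness $\max(\beta,\gamma)$. Their recursion has mean square error $O(n^{-2\rho})$ with $\rho=\min\{1/K_0,2\beta/(2\beta+d)\}$, which for $d=1$ is the rate of Hall and Carroll (1989). At $p=4$ we have $\bar\rho\ge\rho_0\ge\min\{1/K_0,2\beta/d\}$. Both parts of Theorem 1 therefore improve their rate whenever it is slower than $n^{-2/K_0}$.

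The cost is memory. The recursions of Theorem 1 need a bounded number of arithmetic operations and table look-ups per observation. However, they store $O(Nh^d)$ numbers on average, whereas the recursion of Stadtmüller and Tsybakov stores two.

Under four moments, fixed design minimax rates were found by Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). For random design, Shen, Gao, Witten and Han (2020) obtained the exponent (1.2) for $d=1$ and $p=4$, with errors independent of $X$. For a constant variance, $p=4$, $\beta>1$ and $d>4\beta$, Aronow and Lopatto (2026) identified the exponent $2(\beta+1)/(d+4)$ under rough design. The upper bound was also obtained by Dobriban, Mukherjee, Robins and Wang (2026). This is the formal limit of $\rho_0$ as $\gamma\to\infty$. The second entry of $\bar\rho$ also appears for conditional treatment effects in Kennedy, Balakrishnan, Robins and Wasserman (2024).

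Our main concern is $p<4$, which these variance results do not cover. Under a smooth design, the second entry of the minimum in (1.2) does not involve $p$. Under a rough design it does, and

$$\rho_0<\bar\rho\qquad\text{whenever } p<4 \text{ and } 2\beta K<d .$$

For $p=4$ and $\beta\le1$, by contrast, the smoothness of $g$ has no effect on the rate.

This raises the question of how smooth $g$ must be when $p<4$. Put $a=\beta/d$, $b=s/d$, $a'=a(1-(\kappa-2)b)$ and

$$\rho(s)=\min\Big\{\bar\rho,\ \max\Big(\frac3{K_0+2/(2a+b)},\ \frac{3a'+2b}{1+K_0(a'+b)}\Big)\Big\},\qquad s_0=\beta\Big(1-\frac{2a}{\bar\rho}\Big). \tag{1.6}$$

**Theorem 2.** Let $\beta\le1$ and $2\beta K<d$.

(i) If $s_0\le s\le\beta$, a recursion of the form (1.3) attains the rate $n^{-2\rho(s)}\log^{10}n$ on $\mathcal P_s$, and $\mathcal R_n(s)\ge cn^{-2\rho(s)}$ for large $n$.

(ii) Suppose that $p<4$ and $\bar\rho=2/(K_0+d/(2\beta))$. Put

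$$t=\frac{d-2\beta K_0}{d+2\beta K_0},\qquad s^*=\frac{\beta t}{1+\max\{t/2,\ t-(\kappa-2)a(2+t)\}} .$$

For $s\ge s^*$ we have $\mathcal R_n(s)=n^{-2\bar\rho+o(1)}$. For every $0\le s<s^*$, $\mathcal R_n(s)$ exceeds $n^{-2\bar\rho}$ by a positive power of $n$.

**Remark:** Take $d=\gamma=1$ and $\beta=1/10$. With four moments, the exponent of Stadtmüller and Tsybakov is $1/6$, and the minimax exponent is $1/4$ for all $s$. With three moments it remains $1/4$ exactly when $s\ge1/45$, and it is $2/9$ for $s=0$. Note also that $s^*$ has a positive limit as $p\uparrow4$, although no smoothness is needed at $p=4$.

When $2\beta K<d$, we do not determine the exponent for $0<s<s_0$, or for $\beta>1$ and $0<s<\gamma$, unless $\rho_0=\bar\rho$. Our lower bounds use error laws that depend on $X$, as the models of Stadtmüller and Tsybakov and of Aronow and Lopatto allow.

Several tools come from earlier work.

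- Truncation and rare outliers are standard for heavy-tailed means; see Bubeck, Cesa-Bianchi and Lugosi (2013).
- Projection estimators of quadratic functionals and their truncated higher order expansions are developed in Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). For Haar expansions, see Kerkyacharian and Picard (1996).
- Close pairs corrected by a local polynomial are due to Aronow and Lopatto and to Dobriban et al.
- From the lower bound of Aronow and Lopatto we take three-point responses, the quadratic partition of unity, reweighted priors, clusters, and moment matching by cut-off cardinal polynomials.

The main additions here are a tail component coupled to the design (Lemma 4), and the scale-dependent truncation and two-scale prior behind Theorem 2.

## 2. Proofs.

Constants $c,C$ depend only on the fixed parameters. If $E|\xi|^{p/2}\le C$, then

$$|E[\xi]_u-E\xi|\le Cu,\qquad E[\xi]_u^2\le Cu^{2-\kappa}. \tag{2.1}$$

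Indeed, at the clipping level $M=u^{1-\kappa}$ these quantities are at most $CM^{1-p/2}$ and $CM^{2-p/2}$. All our exponents satisfy $\rho\le1/K$, so

$$Nh^d\ge\tau^{-\kappa}\ge\tau^{-2}. \tag{2.2}$$

**Proof of Theorem 1: upper bounds.** Let $(X,Y)$ be independent of the sample, and let $m_N$ be the mean of $\Psi_N(X,Y)$ given the first $N$ observations. Let $\bar\tau$ be $\tau$ times a fixed nonnegative power of $\log N$. For Theorem 1 we take $\bar\tau=\tau$.

**Lemma 1.** Suppose that

$$E(m_N-\sigma^2(0))^2\le C\bar\tau^2,\qquad E\Psi_N(X,Y)^2\le CN\bar\tau^2. \tag{2.3}$$

Then (1.3) attains the rate $\bar\tau^2$ evaluated at $N=n$.

*Proof.* Within a block, the terms $\Psi_N(X_i,Y_i)$ are conditionally i.i.d. Doob's inequality gives

$$\Big\|\max_{N<n\le2N}\Big|\sum_{N<i\le n}(\Psi_N(X_i,Y_i)-\sigma^2(0))\Big|\Big\|_{L^2}\le CN\bar\tau .$$

The estimator is the average of its first $n$ terms, the first four being zero. Since $\rho<1$, summing over the present and earlier blocks gives $E\max_{N<n\le2N}(\hat\sigma_n^2-\sigma^2(0))^2\le C\bar\tau^2$. Now sum over dyadic $N\ge n/2$. ∎

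**For part (i)**

Write $k=\Pi_0(0,\cdot)$, so that $|k|\le Ch^{-d}$, and put $\varrho=g/\hat g$. Both projections have bounded operator norm on $L^\infty(W)$. Since $\Pi_0$ has fixed rank, Taylor's formula and (2.2) give

$$E\sup_W|\varrho-1|^2\le C\big(h^{2\gamma}+(Nh^d)^{-1}\big)\le C\tau^2 .$$

We have

$$m_N=\int k\varrho\,\big\{E([Y^2]_\tau|X=z)-f\hat f\big\}\,dz .$$

Given $\hat g$, the mean of $\hat f$ is $\Pi(\varrho f)$. Hence, by (2.1),

$$E(m_N|\hat g)=\int k\sigma^2+\int kf(f-\Pi f)+O\big(\tau+\sup_W|\varrho-1|\big).$$

The first integral is $\sigma^2(0)+O(h^\gamma)$. On each small cube, $k$ times the Taylor polynomial of $f$ is orthogonal to $f-\Pi f$. The second integral is therefore $O(\ell^{2\beta})=O(\tau)$. Moreover,

$$\int k\varrho f\hat f=\frac4N\sum_{i\in\mathcal I_2}\Pi(k\varrho f)(X_i)\,Y_i/\hat g(X_i)$$

has conditional variance at most $C/(Nh^d)\le C\tau^2$. This proves the first bound in (2.3).

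Next, $E\hat f(z)^2\le C(1+(N\ell^d)^{-1})$, so

$$E\Psi_N^2\le Ch^{-d}\big(\tau^{2-\kappa}+(N\ell^d)^{-1}\big).$$

The first term is $O(N\tau^2)$ by (2.2). For the second we need $N^2h^d\ell^d\tau^2\ge c$, where $\ell\asymp\min(h,\tau^{1/(2\beta)})$. If the minimum is $h$, this follows from (2.2). Otherwise it follows from $\bar\rho(K_0+d/(2\beta))\le2$. Lemma 1 now applies.

**For part (ii)**

We use a construction that will also serve for Theorem 2. Divide $W$ into $J\asymp Nh^d$ cells $Q$ of side $\ell=h/\lceil hN^{1/d}\rceil\asymp N^{-1/d}$, with centres $z_Q$. Let $\mathbf x(z)$ be the vector of monomials in $z/h$ of degree at most $\underline\gamma$, starting with $1$. On $W$,

$$\sigma^2(z)=\mathbf x(z)^T\vartheta+O(\tau),\qquad |\vartheta|\le C,\quad \vartheta_1=\sigma^2(0).$$

**Lemma 2.** Fix $r\ge2$. For each cell let $S_Q$ be a real statistic and $V_Q$ a vector statistic of $r$ observations. Suppose that, for i.i.d. observations from the law given $X\in Q$,

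$$\begin{gathered}ES_Q=EV_Q^T\vartheta+O(\bar\tau),\qquad E(S_Q^2+|V_Q|^2)\le CJ\bar\tau^2,\\ EV_Q=w_Q\mathbf x(z_Q)+O(\ell/h)\quad\text{with } w_Q\ge c.\end{gathered} \tag{2.4}$$

Then there is a $\Psi_N$ satisfying (2.3).

*Proof.* Store the first $r-1$ observations from $\mathcal I_1$ in each cell, and call the cell complete if it receives that many. For $z$ in a complete cell $Q$, put $\mathbf a(z)=h^{-d}\mathbf x(z_Q)$, and let $S(z,y)$ and $V(z,y)$ be the statistics with $(z,y)$ as the $r$th observation. Elsewhere these three functions are zero. Define

$$\hat B=\frac4N\sum_{i\in\mathcal I_2}\mathbf a(X_i)V(X_i,Y_i)^T,\qquad \Psi_N=(\hat B^{-1}\mathbf a)_1\,S .$$

If the least singular value of $\hat B$ is below a small constant $c_*$, set $\Psi_N=0$ instead. Then $E\Psi_N^2\le Ch^{-d}J\bar\tau^2\le CN\bar\tau^2$.

Let $\mathbf b$ be the mean of $\mathbf a(X)S(X,Y)$ given the first pilot sample, and put

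$$B=\sum_{Q\text{ complete}}h^{-d}P(X\in Q)\,\mathbf x(z_Q)EV_Q^T .$$

The weights $h^{-d}P(X\in Q)$ are of order $1/J$. Given the cell labels of the first pilot sample, the stored observations are independent and have the laws used in (2.4). Conditionally on these labels, $\mathbf b$ therefore has mean $B\vartheta+O(\bar\tau)$ and variance $O(\bar\tau^2)$. The same argument applies to the mean of $\hat B$ given the first pilot sample. Averaging over $\mathcal I_2$ adds an expected variance $O(J\bar\tau^2/(Nh^d))$. Thus

$$E|\mathbf b-B\vartheta|^2+E\|\hat B-B\|^2\le C\bar\tau^2. \tag{2.5}$$

Let $\Gamma=J^{-1}\sum_{Q\text{ complete}}\mathbf x(z_Q)\mathbf x(z_Q)^T$. For unit vectors $v$ we have $v^TBv\ge c\,v^T\Gamma v-C\ell/h$, and $\ell/h\to0$. For large $N$, each cell is complete with probability at least $c$. Convergence of Riemann sums then shows that the least eigenvalue of $E\Gamma$ is at least $c$.

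Resampling one pilot observation changes an entry of $\Gamma$ by at most $C/J$, and does so with probability at most $Ch^d$. By the Efron–Stein inequality, that entry has variance at most $CNh^d/J^2\le C\tau^2$. Together with (2.5), this shows that for small $c_*$ the singular value test fails with probability $O(\bar\tau^2)$. When it does not fail,

$$m_N-\sigma^2(0)=\big(\hat B^{-1}\{\mathbf b-B\vartheta+(B-\hat B)\vartheta\}\big)_1 .$$

Now use (2.5). Bounded values of $N$ are absorbed into $C$. ∎

Take $\rho=\rho_0$, and let $r-1$ be the dimension of the polynomials of degree at most $\underline\beta$. Choose $r-1$ small cubes in the unit cube, around a unisolvent set, so that any choice of one point from each has Lagrange polynomials with uniformly bounded coefficients. Copy these cubes into each cell. Put

$$t=\min\{1,(\tau N^{2\beta/d})^{1/(2\alpha)}\}.$$

Let $\mathcal E$ be the event that $X_k$ lies in the $k$th cube for each $k<r$, and that $X_r\in X_1+t(Q-X_1)$. Its probability is of order $t^d$. With $L_k$ the Lagrange polynomials of $X_1,\dots,X_{r-1}$, define

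$$\xi=Y_r-\sum_{k<r}L_k(X_r)Y_k,\qquad S_Q=t^{-d}1_{\mathcal E}[\xi^2]_\tau,$$

$$V_Q=t^{-d}1_{\mathcal E}\Big(\mathbf x(X_r)+\sum_{k<r}L_k(X_r)^2\mathbf x(X_k)\Big).$$

On $\mathcal E$ we have $|L_k(X_r)|\le Ct$ for $k\ge2$. Subtracting the Taylor polynomial of $f$ at $X_1$, we find

$$|E(\xi|X_1,\dots,X_r)|\le C\{(t\ell)^\beta+t\ell^\beta\}\le C\ell^\beta t^\alpha\le C\tau^{1/2}.$$

The conditional variance of $\xi$ is $\sigma^2(X_r)+\sum_kL_k(X_r)^2\sigma^2(X_k)$, and its conditional $p$th moment is bounded. By (2.1), both conditions on the means in (2.4) hold, and the second moments are $O(t^{-d}\tau^{2-\kappa})$.

It remains to check that $Nh^dt^d\tau^\kappa\ge1$. For $t=1$ this is (2.2). Otherwise it reads $\rho_0(K+d/(2\alpha))\le1+\beta/\alpha$, which holds by (1.2). This proves the upper bounds.

**Proof of Theorem 1: lower bounds.** In all lower bounds we use (1.4) with $N=n$, and $X$ is supported on $I$. A small constant $c_0$ is chosen last; the constants $C$ do not depend on it.

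Fix $\phi\in C_c^\infty((-1,1)^d)$ with $\phi\ge0$ and $\sum_{j\in\mathbb Z^d}\phi(z-j)^2=1$, so that $\phi(0)=1$. For $\ell\le h$ put

$$\phi_h(z)=\phi(z/h),\qquad \psi_j(z)=\phi_h(z)\phi(z/\ell-j).$$

Then $\sum_j\psi_j^2=\phi_h^2$. All small scales below satisfy $n\ell^d\to0$, hence $\ell\le h$ for large $n$ by (2.2).

We compare two priors whose variance functions are

$$\sigma_-^2=v_0,\qquad \sigma_+^2=v_0+\epsilon\phi_h^2,\qquad \epsilon\le Cc_0\tau .$$

Here $v_0=1-\zeta_0$, where $\zeta_0\in(0,1/2)$ is fixed with $(1-\zeta_0)^{-2}<L$. Both functions have $\gamma$-norm at most $L$ for small $c_0$. If the two mixture laws of the sample have total variation distance $\mathrm{TV}\le1/2$, the usual reduction to testing bounds the risk below by $\epsilon^2/16$.

For $T\to\infty$ define the signed measures

$$\nu_1=\tfrac12(\delta_1-\delta_{-1}),\qquad \nu_2=\tfrac12(\delta_1+\delta_{-1})-\delta_0,\qquad \nu_T=T^{-2}\{\tfrac12(\delta_T+\delta_{-T})-\delta_0\},$$

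$$q[f,v,u]=\delta_0+f\nu_1+(f^2+v-u)\nu_2+u\nu_T. \tag{2.6}$$

Suppose $f=o(1)$, $v=v_0+o(1)$ and $0\le u\le\zeta_0T^{2-p}$. For large $n$, (2.6) is then a probability law with mean $f$, variance $v$ and $p$th absolute moment at most $1+o(1)$. It therefore satisfies the moment condition in (1.1). If $T^{2-p}=\tau$, then $T^{-2}=\tau^{\kappa-1}$.

Our priors are built from a random positive function $\bar g$ and random conditional laws $q_z$. The design density is $\bar g/\int_I\bar g$, and we reweight the prior in proportion to $(\int_I\bar g)^n$. The mixture density of the sample is then proportional to

$$E\prod_{i=1}^n\bar g(z_i)q_{z_i}(y_i), \tag{2.7}$$

where $E$ refers to the prior before reweighting. The design is still a mixture of i.i.d. samples with densities at most $L$.

Given a finitely supported law $q_0$, put $\|\nu\|^2=\sum_y\nu(y)^2/q_0^{\otimes m}(y)$ for signed measures on the $m$th power of its support. This norm is multiplicative on tensor products.

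**Lemma 3.** Let both priors use the same $\bar g\ge1/2$. Suppose that $q_z^\pm\ge cq_0$ have the support of $q_0$ and coincide outside $(-h,h)^d$. Let $\ell\le\ell'$ and $n\ell'^d\to0$. Assume that the fields are functions of independent variables, none of which is shared by points at distance at least $2\ell'$. Put

$$\Delta_m=E\bigotimes_{i\le m}\bar g(z_i)q^+_{z_i}-E\bigotimes_{i\le m}\bar g(z_i)q^-_{z_i}.$$

Suppose that $\Delta_m=0$ unless two of the points are within $2\ell$, and that always $\|\Delta_m\|\le C^m\epsilon$ and $\|\Delta_2\|^2\le C\epsilon^2\delta$. Then, for large $n$,

$$\mathrm{TV}^2\le Cn^2h^d\ell^d\epsilon^2(\delta+n\ell'^d).$$

*Proof.* The design has the same law in both mixtures. Join design points at distance less than $2\ell'$. By (2.7), responses in different connected components are independent given the design. On a component of size $m$, both conditional laws dominate $c^mq_0^{\otimes m}$. Their squared Hellinger distance is thus at most $C^m\|\Delta_m\|^2$.

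Only components that meet $(-h,h)^d$ and contain a pair within $2\ell$ contribute. Each has a spanning tree with a marked vertex in that cube and a marked short edge. The expected number of such components of size $m$ is at most

$$\binom nm m^m(Ch^d)(C\ell^d)(C\ell'^d)^{m-2}\le C^mn^2h^d\ell^d(n\ell'^d)^{m-2}.$$

Squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$. Summing over $m\ge2$ proves the lemma. ∎

**For part (i)**

Take $\bar g=1$. First let $\rho=1/K$, $T^{2-p}=\tau$ and $\epsilon=c_0\tau$. The laws $q[0,v_0,0]$ and $q[0,\sigma_+^2,\epsilon\phi_h^2]$ differ by $\epsilon\phi_h^2\nu_T$. Hence $\mathrm{TV}\le Cnh^d\epsilon T^{-2}=Cc_0$, which gives the lower bound $cn^{-2/K}$.

Now suppose $\rho=\bar\rho<1/K$. Then $d/(2\beta)>K_0$, so $\ell=\tau^{1/(2\beta)}$ satisfies $n\ell^d\to0$. Let $\epsilon=c_0\tau$ and $f=\sqrt\epsilon\sum_j\xi_j\psi_j$, with independent symmetric signs $\xi_j$. Then $\|f\|_\beta\le C\sqrt{c_0}$. With $q_0=q[0,v_0,0]$, compare

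$$q^+=q_0+\epsilon\phi_h^2\nu_2,\qquad q^-=q_0+f\nu_1+f^2\nu_2 .$$

They have the same expectation at each point, so $\Delta_m=0$ for separated points. In the expansion of $\Delta_m$, terms of degree one in $f$ have mean zero. All other terms except $q_0^{\otimes m}$ carry a factor $O(\epsilon)$, so $\|\Delta_m\|\le C^m\epsilon$. Lemma 3, with $\ell'=\ell$ and $\delta=1$, gives $\mathrm{TV}^2\le Cc_0^2$.

**For part (ii)**

The next lemma lets a random mean imitate an increase of the variance on most design configurations. On the others, the whole discrepancy is moved to the outliers $\pm T$.

Fix an integer $D\ge2$ and $\zeta\in(0,1)$, and let $Q_0=(-1,1)^d$. Consider triples $\omega=(G,P,U)$ consisting of a bounded Borel function on $Q_0$, a polynomial of degree at most $D$, and a real number. Let $\Omega$ be the set of triples with $|G-1|\le\zeta$, all coefficients of $P$ in $[-1,1]$, and $|U|\le1$. For $z\in Q_0^m$, $0\le m\le D$, and a polynomial $H$ of degree at most $2D$, put

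$$\Phi_{z,H}(\omega)=\prod_{i\le m}G(z_i)\cdot H(P(z_1),\dots,P(z_m),U).$$

**Lemma 4.** Let $R\ge0$ be an integer and $\Lambda=(R+1)^{D^2}$. There are symmetric functions $\chi_m:Q_0^m\to[0,1]$, with $\chi_0=\chi_1=1$ and

$$\mathrm{vol}\{\chi_m\ne1\}\le C\Lambda2^{-dR}, \tag{2.8}$$

with the following property. If $e_1,e_2\ge0$ and $\Lambda(4^Re_1+e_2)\le c$, there are discrete probability measures $\pi_\pm$ on $\Omega$ such that, for all $m,z,H$ as above,

$$\int\Phi_{z,H}\,d\pi_-=\int\Phi_{z,\exp(\mathcal L_z)H}\,d\pi_+,\qquad \mathcal L_z=e_1\chi_m(z)\sum_{i\le m}\partial_i^2-e_2(1-\chi_m(z))\partial_U. \tag{2.9}$$

The constants depend only on $d,D,\zeta$.

*Proof. Step 1: interpolation.* For a function $F$ on $Q_0^m$, let $\|F\|_*$ be the infimum of $\sum_k|c_k|$ over representations $F(z)=\sum_kc_k\prod_i\varphi_{ki}(z_i)$ with real Borel functions $|\varphi_{ki}|\le1$. This norm is submultiplicative. For fixed $\Theta\in C_c^\infty(\mathbb R^d)$,

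$$\|\Theta(2^r(z_i-z_k))\|_*\le C\qquad\text{for all } r\ge0. \tag{2.10}$$

Indeed, on a fixed large cube the Fourier coefficients of $\Theta(2^r\cdot)$ are bounded by $C2^{-rd}(1+2^{-r}|j|)^{-d-1}$, $j\in\mathbb Z^d$, and these bounds have a bounded sum.

In this step $|\cdot|$ is the Euclidean norm. Choose a smooth $\varpi\ge0$, supported in $\sqrt d\le|x|\le4\sqrt d$, with $\sum_{r\ge0}\varpi(2^rx)=1$ for $0<|x|\le2\sqrt d$. Define

$$\chi^{(i)}(z)=\sum_{r_k\ge0,\ \sum_{k\ne i}r_k\le R}\ \prod_{k\ne i}\varpi(2^{r_k}(z_i-z_k)),\qquad \chi_m=\prod_{i\le m}\chi^{(i)} .$$

Suppose the points are distinct and $\chi^{(i)}\ne1$. Then there are $r_k$ with $\sum r_k>R$ and $|z_i-z_k|\le C2^{-r_k}$ for all $k\ne i$. The volume in (2.8) is thus at most $C\sum_{j>R}(j+1)^D2^{-dj}$, which proves (2.8). Also $\|\chi_m\|_*\le C\Lambda$ by (2.10).

Let $L_i(x)=\prod_{k\ne i}(x-z_k)^T(z_i-z_k)/|z_i-z_k|^2$, so that $L_i(z_k)=1\{i=k\}$. Expand in monomials:

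$$\chi_m(z)\sum_iL_i(x)L_i(x')=\sum_{\mathbf k,\mathbf l}F_{\mathbf{kl}}(z)x^{\mathbf k}x'^{\mathbf l},$$

with value zero if two points coincide. The functions $F_{\mathbf{kl}}$ are symmetric. In the $i$th summand, combine the singular factors of $L_i(x)L_i(x')$ with the corresponding factors of $\chi^{(i)}$. Each combination is $4^{r_k}$ times a function of the form (2.10). Hence $\|F_{\mathbf{kl}}\|_*\le C\Lambda4^R$, and

$$\sum_{\mathbf k,\mathbf l}F_{\mathbf{kl}}(z)z_i^{\mathbf k}z_j^{\mathbf l}=\chi_m(z)1\{i=j\}. \tag{2.11}$$

*Step 2: a signed prior.* On polynomials of bounded degree, any derivative at zero is a fixed finite linear combination of values at points with coordinates in $[-1,1]$. Apply $\partial_{t_1}\cdots\partial_{t_m}|_{t=0}$ to $\prod_{i\le m'}G(z_i)$, where $G=\sum_{k\le m}t_k\varphi_k$. The result is zero if $m'\ne m$. If $m'=m$, it is $m!$ times the symmetrization of $\prod_i\varphi_i(z_i)$.

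Consequently, for symmetric $F$ on $Q_0^m$, $1\le m\le D$, there is a discrete signed measure $\mu_F$ on functions $|G|\le D$, of total variation at most $C\|F\|_*$, with

$$\int\prod_{i\le m'}G(z_i)\,d\mu_F=F(z)1\{m'=m\},\qquad 0\le m'\le D .$$

Let $\lambda_{\mathbf{kl}}$ be a finitely supported signed measure on the polynomials $tx^{\mathbf k}+t'x^{\mathbf l}$ representing $\partial_t\partial_{t'}|_0$. Let $\lambda_U$ similarly represent $\partial_U|_0$. Both are chosen exact up to degree $2D$. Put

$$\mu=\sum_{m=1}^D\Big\{e_1\sum_{\mathbf k,\mathbf l}\mu_{F_{\mathbf{kl}}}\otimes\lambda_{\mathbf{kl}}\otimes\delta_0-e_2\,\mu_{1-\chi_m}\otimes\delta_0\otimes\lambda_U\Big\},$$

where $F_{\mathbf{kl}}$ depends on $m$. The total variation of $\mu$ is at most $C\Lambda(4^Re_1+e_2)$.

Define $\omega\circ\omega'=(GG',P+P',U+U')$. By (2.11), for every triple $\omega$,

$$\int\Phi_{z,H}(\omega\circ\omega')\,\mu(d\omega')=\Phi_{z,\mathcal L_zH}(\omega).$$

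The operator $\mathcal L_z$ lowers degrees. Thus $\mu'=\sum_{k=1}^{2D}\mu^{*k}/k!$, with convolution taken for $\circ$, represents $\exp(\mathcal L_z)-1$ in the same way.

*Step 3: positivity.* For $\omega\in\Omega$ and an atom $\omega'$ of $\mu'$, the triple $(G,P,U)=\omega\circ\omega'$ is uniformly bounded. So $(1+t(G-1),tP,tU)\in\Omega$ for $0\le t\le t_0$, where $t_0>0$ is a constant. Along this path, each $\Phi_{z,H}$ is a polynomial in $t$ of degree at most $3D$. Its value at $1$ is a fixed linear combination of its values at $3D+1$ points of $[0,t_0]$.

Replacing each atom by this combination gives a discrete signed kernel $\mathcal K$ from $\Omega$ to $\Omega$ with

$$\mathcal K\Phi_{z,H}=\Phi_{z,(\exp(\mathcal L_z)-1)H}.$$

Each $\mathcal K(\omega,\cdot)$ has mass zero, by the case $m=0$, $H=1$. Its total variation is at most $1/2$ if $c$ is small. Fix $\omega_0\in\Omega$, and let $\pi_+$ be the probability measure proportional to $\sum_{k\ge0}\delta_{\omega_0}|\mathcal K|^k$. Then $\pi_+|\mathcal K|\le\pi_+$. Hence $\pi_-=\pi_++\pi_+\mathcal K$ is a probability measure, and it satisfies (2.9). ∎

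If $2\beta K\ge d$, then $\rho_0=\bar\rho=1/K$ and part (i) applies. So assume $2\beta K<d$. Take $\rho=\rho_0$ and $T^{2-p}=\tau$, and choose $\zeta$ with $\{(1+\zeta)/(1-\zeta)\}^{2^d}\le L$.

For each cube $Q_j=\ell(j+Q_0)$ meeting $(-h,h)^d$, draw $(G_j,P_j,U_j)$ independently from $\pi_\pm$. Transfer $G_j,P_j$ to $Q_j$ by scaling, and let $G_j=1$ off $Q_j$. Set

$$\bar g=\prod_jG_j,\qquad f=A\sum_j\psi_jP_j,\qquad u=\frac{\zeta_0\tau}4\Big(2+\sum_j\psi_j^2U_j\Big),\qquad q^\pm=q[f,\sigma^2_\pm,u].$$

At most $2^d$ cubes overlap, and derivatives of $f$ of order $k$ are $O(A\ell^{-k})$. These laws therefore belong to $\mathcal P_0$ if $A=c_1\ell^\beta$ with a fixed small $c_1$. In Lemma 4 take

$$e_1=\epsilon/(2A^2),\qquad e_2=4\epsilon/(\zeta_0\tau).$$

The smallness condition of that lemma is checked below.

Let $\mathcal G$ be the set of designs with at most $D$ points in each $Q_j$. For such a design, let $\chi[j]$ be $\chi_m$ evaluated at the rescaled points in $Q_j$. Apply (2.9) to (2.7), one cube at a time.

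Each factor $q_{z_i}(y_i)$ is quadratic in $P_j(z_i)$ and affine in $U_j$. The second derivatives in $\exp(\mathcal L_z)$ add $\epsilon\psi_j(z_i)^2\chi[j]\nu_2$ to the $i$th factor. The shift of $U_j$ adds $\epsilon\psi_j(z_i)^2(1-\chi[j])(\nu_2-\nu_T)$. These additions do not depend on any of the triples. After all cubes have been treated, we obtain on $\mathcal G$

$$E_-\bigotimes_i\bar g(z_i)q^-_{z_i}=E_+\bigotimes_i\bar g(z_i)\big(q^+_{z_i}-\epsilon w_i\nu_T\big),\qquad w_i=\sum_j\psi_j(z_i)^2(1-\chi[j]). \tag{2.12}$$

The measures in parentheses are probability laws when $e_2\le1$, since then $u\ge\epsilon$. Summing over the responses shows that the two design laws agree conditionally on $\mathcal G$. Given a design in $\mathcal G$, (2.12) bounds the total variation distance of the responses by $\epsilon T^{-2}\sum_iw_i$.

There are $O((h/\ell)^d)$ cubes. Under either mixture,

$$P(\mathcal G^c)\le Cnh^d(n\ell^d)^D,\qquad E\,1_{\mathcal G}\sum_iw_i\le Cnh^d(n\ell^d)\Lambda2^{-dR}.$$

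The second bound follows from (2.8) by a union bound over sets of $2,\dots,D$ points. Hence, provided the first bound tends to zero,

$$\mathrm{TV}\le Cnh^d\big\{(n\ell^d)^D+n\ell^d\Lambda2^{-dR}\epsilon\tau^{\kappa-1}\big\}. \tag{2.13}$$

In both cases below, $n\ell^d$ is a negative power of $n$, and we fix $D$ so that the first term tends to zero.

If $\beta\le1$, take $R=0$, $\ell=\tau^{1/(2\beta)}$ and $\epsilon=c_0\tau$. Here $\rho=2/(K+d/(2\beta))>2\beta/d$. We have $\Lambda=1$ and $e_1+e_2\le Cc_0$. The second term of (2.13) is $Cc_0n^2\tau^{K+d/(2\beta)}=Cc_0$.

If $\beta>1$, then $\rho=(\beta+1)/(K+d/2)>2\beta/d$. Take

$$\epsilon=\tau n^{-\eta/2},\qquad \ell=n^{-1/d-\eta/(8\beta)},\qquad 4^R\asymp n^{\rho-2\beta/d}.$$

Then $\Lambda$ is bounded by a power of $\log n$, and $4^Re_1+e_2=O(n^{-\eta/4})$. Also $nh^d2^{-dR}\tau^\kappa\asymp1$, so (2.13) tends to zero. This proves Theorem 1. ∎

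**Proof of Theorem 2.** Let $s_0\le s\le\beta$ and $\rho=\rho(s)$. Put

$$\lambda=1-K_0\rho,\qquad y_*=\frac\rho{2a}-1,\qquad y_1=\max\{\lambda/2,\ \lambda-(\kappa-2)a(2+\lambda)\}.$$

Since $2aK<1$, we have $\rho>2a$ and $(\kappa-2)b\le(\kappa-2)a<1$. The inequalities $\rho\le\bar\rho$ and $s\ge s_0$ give

$$0<y_*\le\lambda<1,\qquad (\kappa-2)\rho\le\lambda,\qquad b_0:=\frac{ay_*}{1+y_*}\le\min(b,a/2). \tag{2.14}$$

Solving two linear equations shows that $\rho(s)$ is the largest $\rho\le\bar\rho$ satisfying

$$\rho\le a(2+\lambda)+b(1+y_1). \tag{2.15}$$

**For the upper bound in part (i)**

We verify (2.4) with $r=7$ and $\bar\tau=\tau\log^5N$. Note that $J\tau^2\asymp N^\lambda$.

Fix a cell $Q$ and write $\langle\cdot\rangle$ for the Lebesgue average over it. Put

$$G=g/\langle g\rangle,\qquad f_Q=\langle Gf\rangle,\qquad F=G(f-f_Q).$$

Bisect $Q$ cyclically in the coordinates, so that level $j$ has $2^j$ boxes. Let $G_j,F_j$ be the averages over these boxes; thus $G_0=1$ and $F_0=0$. Write $\Delta_jG=G_j-G_{j-1}$, and similarly for $F$. The kernel $H_j(z,z')$ of $\Delta_j$, with respect to $\langle\cdot\rangle$, is bounded by $2^j$. It vanishes unless $z,z'$ share a box of level $j-1$.

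Let $k$ be the largest integer with $2^k\le N^{y_*}$. For $1\le j\le k$,

$$|\Delta_jG|\le C(N2^j)^{-b},\qquad |\Delta_jF|\le C\{(N2^j)^{-a}+N^{-a}(N2^j)^{-b}\}\le C(N2^j)^{-a}. \tag{2.16}$$

The last step uses $b(1+y)\ge ay$ for $0\le y\le y_*$, which follows from (2.14).

If $y_1=\lambda/2$, let $j_0=0$. Otherwise let $j_0$ be the largest $j\le k$ with $2^j\le N^{y_1}$. Define

$$V_Q=\Big(1+\sum_{j=1}^{j_0}H_j(X_1,X_4)\Big)\mathbf x(X_1).$$

Then $EV_Q=\langle G_{j_0}G\mathbf x\rangle$, $\langle G_{j_0}G\rangle\ge1$, and $E|V_Q|^2\le C2^{j_0}\le CN^\lambda$. It remains to estimate $\langle G_{j_0}G\sigma^2\rangle$ with bias $O(\bar\tau)$ and second moment $O(N^\lambda\log^{10}N)$.

The variable $\xi=(Y_1-Y_2)(Y_1-Y_3)$ has conditional mean $\sigma^2(X_1)+(f(X_1)-f_Q)^2$ given $X_1$. Its conditional moment of order $p/2$ is bounded. Put $\tau_j=\tau(N2^j)^b\le1$ and

$$S'=[\xi]_\tau+\sum_{j=1}^{j_0}H_j(X_1,X_4)[\xi]_{\tau_j}.$$

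By (2.1) and (2.16), each truncation causes a bias $O(\tau)$. Hence

$$ES'=\langle G_{j_0}G\sigma^2\rangle+\langle G_{j_0}G(f-f_Q)^2\rangle+O(\tau\log N). \tag{2.17}$$

The first term of $S'$ has second moment $O(N^{(\kappa-2)\rho})=O(N^\lambda)$. For $2^j=N^y$, the $j$th term has second moment $O(N^{y+(\kappa-2)(\rho-b(1+y))})$. This exponent increases with $y$. Such terms occur only if $y_1=\lambda-(\kappa-2)a(2+\lambda)$, and then (2.15) bounds the exponent at $y_1$ by $\lambda$. So $ES'^2\le CN^\lambda\log^2N$.

We now estimate the second average in (2.17). Replace $f$ by its $G$-weighted mean on each box of level $k$. This changes the average by $O((N2^k)^{-2a})=O(\tau)$ and turns it into $\langle F_k^2G_{j_0}/G_k\rangle$. Further,

$$G_{j_0}/G_k=1-(G_k-G_{j_0})\{1-(G_k-1)+(G_k-1)^2\}+O(N^{-4b}).$$

The remainder contributes $O(N^{-2a-4b})=O(\tau)$, because $\rho=2a+2b_0(1+y_*)$. We are left with $O(\log^5N)$ terms

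$$(-1)^m\Big\langle\Delta_iF\,\Delta_{i'}F\prod_{l=1}^m\Delta_{j_l}G\Big\rangle,\qquad 0\le m\le3, \tag{2.18}$$

whose levels lie in $\{1,\dots,k\}$, with $j_1>j_0$ if $m\ge1$.

Each term has an unbiased estimator based on seven observations. Replace each $\Delta_jG$ by $H_j(\cdot,X)$ and each $\Delta_jF$ by $H_j(\cdot,X)(Y-Y')$, using distinct observations throughout.

Define the *cost* $w$ of a term by $N^w=2^\Sigma$, where $\Sigma$ is the sum of its levels with one largest level omitted. The averaged product of kernels is $O(N^w)$. It vanishes unless each point attached to a level $j$ shares a box of level $j-1$ with the point attached to the omitted level. That event has probability $O(N^{-w})$. The estimator therefore has second moment $O(N^w)$.

Let $S''$ be the sum of these estimators over the terms with $w\le\lambda$, and put $S_Q=S'-S''$. The second moment bound follows. For the bias, it suffices to show that each term with $w>\lambda$ is $O(\tau)$.

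Write each level as $2^j=N^y$. Let $y_F$ and $y_G$ be the sums of these $y$ over the $F$-factors and the $G$-factors. By (2.16), the term is $O(N^{-e})$ with

$$e=2a+mb+ay_F+by_G .$$

- If $m=0$, then $w\le y_*\le\lambda$, so no term is omitted.
- If $m=3$, then $e\ge2a+b_0(3+\lambda)\ge2a+2b_0(1+y_*)=\rho$.
- If $m=2$, then $2y_F+y_G\ge2w$. Since $a\ge2b_0$, we get $e\ge2a+2b_0(1+w)\ge\rho$.
- If $m=1$, the term vanishes unless its two largest levels coincide. Write the three exponents as $y,y,y'$ with $y'\le y$. Then $y+y'>\lambda$. This and $j_1>j_0$ imply $y\ge y_1$. Since $b\le a$, we get $e\ge a(2+y+y')+b(1+y)\ge\rho$ by (2.15).

Lemmas 1 and 2 now give the upper bound.

**For the lower bound in part (i)**

By Theorem 1(i) we may assume $\rho<\bar\rho$. Then $y_*<\lambda$, and (2.15) is an equality. Consequently

$$b(1+y_1)=2ay_*-a\lambda\le ay_*\le b(1+y_*),$$

so $y_1\le y_*$. Thus $y_2=\lambda-y_1$ lies in $(0,y_1]$. Put

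$$\ell=n^{-(1+y_1)/d},\qquad \ell'=n^{-(1+y_2)/d},\qquad T^{2-p}=(\ell\ell')^\beta,$$

$$A=c_0\ell'^\beta,\qquad \theta=(\ell/\ell')^\beta,\qquad \zeta=c_0\ell^s .$$

We have $\zeta\le\theta\le1$, because $b(1+y_1)\ge ay_1$. Also $A^2\theta\zeta=c_0^3\tau$.

We need a random field with the same marginal law at every point. Let $Z(z)=\sum_j\phi(z-j)U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. Let $\Upsilon_z$ be the distribution function of $Z(z)$, and set $\Xi(z)=\Upsilon_z(Z(z))-1/2$. Then $\Xi(z)$ is uniform on $[-1/2,1/2]$, and the fields $\Xi$ and $-\Xi$ have the same law.

The paths of $Z$ are uniformly Lipschitz. The densities of $Z(z)$ are uniformly bounded, because some $\phi(z-j)$ is at least $2^{-d/2}$. It follows that $\Upsilon_z(x)$ is Lipschitz in $(z,x)$, so the paths of $\Xi$ are uniformly Lipschitz.

Let $\Xi_1,\Xi_2,\Xi_3$ be independent copies, the first two evaluated at $z/\ell$ and the third at $z/\ell'$. Define

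$$\bar g=1+\zeta\Xi_1,\qquad \bar f=A\phi_h\Xi_3,\qquad w=\Xi_3^2-\tfrac1{12},$$

$$\epsilon=-\tfrac13A^2\theta\,E(\Xi_1/\bar g),\qquad A_1^2=36\epsilon/E(1/\bar g).$$

The last two numbers do not depend on $z$. Since $-E(\Xi_1/\bar g)=\zeta E(\Xi_1^2/\bar g)$, both are of order $A^2\theta\zeta=c_0^3\tau$. Set

$$F_\pm=\bar f(1\pm\theta\Xi_1)+A_1\phi_h\Xi_2(1\pm w),\qquad f_\pm=F_\pm/\bar g .$$

Direct calculation gives

$$E\{(F_+^2-F_-^2)/\bar g\,|\,\Xi_3\}=4\phi_h^2(-3\epsilon\Xi_3^2+3\epsilon w)=-\epsilon\phi_h^2. \tag{2.19}$$

Because $\zeta\le\theta$, the function $f_\pm-\bar f$ is $O(A\theta)=O(c_0\ell^\beta)$ and has Lipschitz constant $O(c_0\ell^{\beta-1})$. The corresponding bounds hold for $\bar f$ at scale $\ell'$. Thus $\|f_\pm\|_\beta\le Cc_0$. The normalized density is $1+o(1)$ and has $s$-Hölder constant $O(c_0)$.

Let $u_0=\zeta_0T^{2-p}/2$ and $q_0=q[0,v_0,u_0]$, and take

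$$u_\pm=u_0+f_\pm^2-\bar f^2+\sigma_\pm^2-v_0,\qquad q^\pm=q[f_\pm,\sigma_\pm^2,u_\pm].$$

For small $c_0$ we have $|u_\pm-u_0|\le CA^2\theta\le u_0/2$. These laws therefore belong to $\mathcal P_s$, and $q^\pm\ge cq_0$. Moreover,

$$\bar gq^\pm=\bar gq_0+F_\pm\nu_1+\bar g\bar f^2\nu_2+M_\pm\nu_T,\qquad M_\pm=F_\pm^2/\bar g-\bar g\bar f^2+\bar g(\sigma_\pm^2-v_0). \tag{2.20}$$

The norms of $q_0,\nu_1,\nu_2$ are bounded, and

$$\|\nu_T\|^2\le CT^{p-4}=C\delta,\qquad \delta:=n^{-(\kappa-2)a(2+\lambda)} .$$

We check the three conditions on $\Delta_m$ in Lemma 3.

*Separated points.* If all distances are at least $2\ell$, the factors (2.20) are independent given $\Xi_3$. By (2.19), their conditional means do not depend on the sign. So $\Delta_m=0$.

*Arbitrary points.* Expand each coefficient of the tensor product of (2.20), splitting $M_\pm$ and $F_\pm$ into their summands. There are at most $C^m$ terms. Those containing $\sigma_\pm^2-v_0$, or at least two factors $\Xi_2$, are at most $C^m\epsilon$ in absolute value. Those with exactly one factor $\Xi_2$ have mean zero.

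Any remaining term that depends on the sign is a product of three parts: a nonempty product of values of $\bar f$, a product of values of $\bar g$ and $1/\bar g$, and a product of values of $1\pm\theta\Xi_1$. The first part is independent of the others, and its mean is zero or $O(A^2)$. The second is $1+O(C^m\zeta)$. The difference between the two versions of the third is $O(C^m\theta)$, and it has mean zero by the symmetry of $\Xi_1$. Every coefficient of $\Delta_m$ is therefore $O(C^m\epsilon)$.

*Two points.* We claim that the coefficients not involving $\nu_T$ agree for the two signs. Those without $F_\pm$ clearly do. Those with one factor $F_\pm$ vanish, by the symmetry $(\Xi_2,\Xi_3)\mapsto(-\Xi_2,-\Xi_3)$. With a prime denoting evaluation at the second point, the remaining coefficient is

$$EF_\pm F_\pm'=E(\bar f\bar f')(1+\theta^2E\Xi_1\Xi_1')+A_1^2\phi_h\phi_h'E(\Xi_2\Xi_2')(1+Eww'),$$

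which does not depend on the sign. Hence $\|\Delta_2\|^2\le C\epsilon^2\delta$.

Lemma 3 and the definitions of $y_1,y_2$ now give

$$\mathrm{TV}^2\le Cc_0^6\,n^{\lambda-y_1}\big(n^{-(\kappa-2)a(2+\lambda)}+n^{-y_2}\big)\le Cc_0^6 .$$

This proves part (i).

**For part (ii)**

At $\rho=\bar\rho$ we have $\lambda=y_*=t$, and (2.15) becomes $s\ge s^*$. Since $\kappa>2$,

$$s_0=\frac{\beta t}{1+t}<s^*<\beta .$$

For $s\ge s^*$, the class $\mathcal P_s$ is contained in $\mathcal P_{s^*}$, with a larger $L$ if necessary. Part (i) gives the upper bound, and Theorem 1(i) gives the lower bound.

For $s<s^*$, put $s'=\max(s,s_0)$. Then $\mathcal P_s\supset\mathcal P_{s'}$ and $\rho(s')<\bar\rho$, so the lower bound in part (i) applies. This proves Theorem 2. ∎
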